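# Optimal Laplacian Regularization and the Giant Tree of a Random Spanning Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization $\tau=\zeta^2-1$, where $1/\zeta$ is the correlation between neighboring labels, was proposed as the right tuning of sparse spectral clustering. We give it a combinatorial meaning. Draw an unrooted spanning forest with weight $\tau$ per tree. On locally tree-like graphs with bounded average degree and locally Markov labels, the component of the label vector in a shrinking spectral window around $1/\zeta$ is an average along the branches of the large trees. Its share of the squared norm equals the fraction of nodes in these trees. In the degree-corrected block model with bounded weights, this is the density of a single giant tree. We do not reduce the window to one eigenvector.

**Index terms:** regularized Laplacian, Bethe-Hessian, spanning forests, arboreal gas, community detection

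## 1. Introduction

Spectral clustering reads the communities of a graph from the eigenvectors of a matrix built from its adjacency matrix $A$ and degree matrix $D$. On sparse graphs one commonly uses the regularized matrix $L_\tau=D_\tau^{-1}A$, where $D_\tau=D+\tau I$, or its symmetric version [2].

For the degree-corrected stochastic block model (DC-SBM), Dall'Amico, Couillet and Tremblay [1] derived a value of $\tau$ from the Bethe-Hessian $H_r=(r^2-1)I+D-rA$ of [3]. If neighboring labels have correlation $1/\zeta$, they take $\tau=\zeta^2-1$ and look at the eigenvalue $1/\zeta$ of $L_\tau$. A second value, $c\Phi-1$, where $c\Phi$ is the mean excess degree, closes the range of regularizations that they consider.

For the block model without degree correction, the Bethe-Hessian at this second value is now well understood at bounded degree, including its limiting overlap [4, 5, 6]. The rigorous results that we know at the tuned value need growing degrees [7].

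Regularization also has a classical combinatorial side. The matrix $D_\tau-A$ describes *rooted* spanning forests with weight $\tau$ per tree [8, 9]. The tuning of [1] replaces it by $D_\tau-\sqrt{1+\tau}\,A$. Does this matrix describe a random object too, and does that object know how well the clustering performs?

In this article we show that the object is the *unrooted* spanning forest with the same weight, known as the arboreal gas. Suppose that the graph is locally a tree, with finite mean degree, and that the labels are locally a Markov chain. Let $\mathbf x$ be the component of the label vector $\boldsymbol\sigma$ in a shrinking spectral window around $1/\zeta$. Under a connectivity condition that the DC-SBM satisfies,

$$
\lim\frac{\|\mathbf x\|^2}{\|\boldsymbol\sigma\|^2}=\lim\frac{\text{size of the largest tree}}{\text{number of nodes}}. \tag{1}
$$

When this number is positive, it is also the squared cosine between $\mathbf x$ and $\boldsymbol\sigma$. The forest is drawn without looking at the labels. The identity has a node-wise form, and $\mathbf x$ itself is a forest average. In the DC-SBM, $c\Phi-1$ is the point where the giant tree disappears.

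To prove (1) we determine the local limit of the arboreal gas on every such graph sequence, at every $\tau>0$. The giant tree was understood on complete graphs [10], and its infinite-volume analogue on wired regular trees [11, 12]. The exponential growth rate of the number of forests was found for regular graphs of large girth in [13], and is studied for more general sequences in [14]. We know of no earlier result on the largest tree in sparse irregular graphs, or on a link with clustering.

Section 2 states the assumptions. Section 3 contains the results, their proofs and an algorithm, and Section 4 concludes.

**Notations.** Throughout, $\tau>0$ and $\lambda=1+\tau$. An oriented edge $e=(u,w)$ leaves $u$ and enters $w$, and $\bar e$ is its reversal. Its children are the edges $f\ne\bar e$ leaving $w$, written $e\to f$. We denote by $B_R$ the subgraph induced by the nodes within distance $R$ of a root $o$, and by $\partial_R$ the nodes at distance exactly $R$. A ray is an infinite self-avoiding path. A local function is a bounded function of a ball of fixed radius.

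## 2. Model

Let $G_n$ be a simple graph on $n$ nodes with labels $\ell_i\in\{1,\dots,k\}$, and let $o$ be a uniform node. We use three assumptions.

**(A1)** $(G_n,o)$ converges locally to a random rooted tree $(T,o)$, and $\frac1n\sum_i d_i\to\mathbb E d_o<\infty$. In particular, the degrees are uniformly integrable.

**(A2)** The convergence holds jointly with the labels. Given $T$, the limiting labels form a stationary reversible Markov chain indexed by $T$, with fixed transition matrix $M$ and stationary law $\pi$.

**(A3)** Let $\kappa=\mathbb P(T\text{ is infinite})$. For each $\eta>0$ there is $\delta>0$ such that, for large $n$, deleting at most $\delta n$ edges always leaves a component with at least $(\kappa-\eta)n$ nodes.

Under (A2), fix an eigenvector $M\mathbf v=\mathbf v/\zeta$ with $1<|\zeta|<\infty$ and $\sum_a\pi_av_a^2=1$. The label vector is $\sigma_i=v_{\ell_i}$.

The graphs and labels are deterministic. If they are random and the assumptions hold in probability, so do the conclusions, by passing to subsequences.

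The main example is the DC-SBM, in which $ij$ is an edge with probability $\theta_i\theta_jC_{\ell_i\ell_j}/n$. We take the labels i.i.d. with law $\pi$. The weights $\theta_i$ are i.i.d., positive, bounded and independent of the labels, with mean $1$ and second moment $\Phi$. The symmetric matrix $C$ has positive entries and, as in [1], $C\Pi\mathbf 1=c\mathbf 1$ for $\Pi=\operatorname{diag}(\pi)$.

Then (A1) and (A2) hold with $M=C\Pi/c$, so the values of $\zeta$ are the $\zeta_p$ of [1]. The limit $T$ is a Galton–Watson tree whose non-root nodes have $c\Phi$ children on average. Assumption (A3) is the stability of the giant component for irreducible kernels [19, Theorem 3.9].

Finally, let $F$ be a random acyclic set of edges of $G_n$, independent of $o$, with

$$
\mathbb P(F)\propto\tau^{\#\text{trees of }F}\propto\tau^{-|F|}.
$$

Isolated nodes count as trees. Equivalently, $F$ is bond percolation with parameter $1/\lambda$, conditioned to have no cycle. Given all other edges, an edge is present with probability at most $1/\lambda$.

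Local limits are unimodular [18]. If mass is sent between nodes by a rule that ignores the root, the root sends and receives the same expected mass. Also, a property that holds almost surely at the root holds almost surely at every node.

## 3. Main result

### 3.1. Relation between regularization and spanning forests

We first recall the rooted case.

**Result 1** (from [8]; see also [9]). *Draw a rooted spanning forest with weight $\tau$ per tree. For every vector $\mathbf z$, the $i$-th entry of $\tau(D_\tau-A)^{-1}\mathbf z$ is the expected value of $\mathbf z$ at the root of the tree containing $i$.*

The unrooted case is governed by the equations

$$
\beta_e=\frac{S_e}{\lambda+S_e},\qquad S_e=\sum_{e\to f}\beta_f. \tag{2}
$$

For a node $u$, we also write $S_u$ for the sum of $\beta_e$ over the edges leaving $u$.

The right side of (2) is increasing. On any locally finite graph, its iterates from $\beta\equiv1$ therefore decrease to the largest nonnegative solution. Unless stated otherwise, $\beta$ denotes this solution. Since $(1-\beta_e)(\lambda+S_e)=\lambda$, every edge $e=(u,w)$ satisfies

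$$
\Delta_e:=\lambda-(1-\beta_e)(1-\beta_{\bar e})=(1-\beta_e)(\tau+S_w). \tag{3}
$$

Note that $\Delta_e=\Delta_{\bar e}\ge\tau$.

Now take a rooted tree and a set $W\subset\partial_R$. Let $\mathbb W^{R,W}$ be the law with weights $\tau^{-|E|}$ on the edge sets $E$ of $B_R$ that join no two nodes of $W$. For edges pointing away from $o$, define $\beta^{R,W}$ by (2), with boundary value $\mathbf 1_{w\in W}$ on the edge entering $w\in\partial_R$. The next lemma is the irregular form of a computation in [11].

**Lemma 1.** *Use $\beta=\beta^{R,W}$. Under $\mathbb W^{R,W}$, the root is joined to $W$ with probability $S_o/(\tau+S_o)$. It is joined by a path beginning with $e_1,\dots,e_j$ with probability*

$$
\frac{\beta_{e_j}}{\tau+S_o}\prod_{i<j}\frac1{\lambda+S_{e_i}}. \tag{4}
$$

*For $s<R$, the configuration in $B_s$ equals $E$ with probability proportional to*

$$
\tau^{-|E|}\prod_{V}\Big(1+\frac1\tau\sum_{f\text{ from }V\text{ to }\partial_{s+1}}\beta_f\Big), \tag{5}
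$$

*where $V$ runs over the components of $E$ in $B_s$, including isolated nodes.*

*Proof.* For $e=(u,w)$, consider the admissible configurations on $e$ and its descendants. Let $Z_e^1$ be the weight of those that join $u$ to $W$, and $Z_e^0$ the weight of the others. We claim that $\tau Z_e^1/Z_e^0=\beta_e$. This holds at the boundary. If it holds for the children of $e$, then with $Z=\prod_{e\to f}Z_f^0$,

$$
Z_e^1=ZS_e/\tau^2,\qquad Z_e^0=Z(1+1/\tau+S_e/\tau),
$$

which gives the claim for $e$.

Each component $V$ may be joined to $W$ through at most one outgoing edge. This gives (5), and shows that $o$ is joined through $e$ with probability $\beta_e/(\tau+S_o)$. Given that the path uses $e$, it continues through $f$ with probability $\beta_f/S_e$. This gives (4). ∎

Taking $W=\partial_R$ and $R\to\infty$ defines the **wired forest** $\mathbb W_T$. Its marginals are (5) at the largest solution. With this solution, put

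$$
m_o=\frac{S_o}{\tau+S_o},\qquad m=\mathbb E\,m_o.
$$

### 3.2. The giant tree and the tuned Laplacian

Let $U_K$ be the set of nodes whose tree in $F$ has at least $K$ nodes.

**Proposition 1.** *Assume (A1), and let $\tau>0$.*

1. *$(G_n,o,F)$ converges locally to $(T,o,F)$, where $F$ has law $\mathbb W_T$ given $T$. The limit forest has at most one ray from $o$. Given $T$, this ray exists with probability $m_o$, and its initial segments have the probabilities (4).*
2. *$|U_K|/n$ converges in probability to a constant, which decreases to $m$ as $K\to\infty$.*
3. *Under (A3), the size of the largest tree, divided by $n$, converges in probability to $m$.*
4. *In the DC-SBM, $m>0$ if and only if $\tau<c\Phi-1$.*

Under (A3), let $U$ be the largest tree. Without (A3), let $U=U_{K_n}$, where $K_n\to\infty$ slowly enough that $|U|/n\to m$ in probability. In both cases,

$$
\lim_{K\to\infty}\limsup_n\ \mathbb E|U\triangle U_K|/n=0. \tag{6}
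$$

Root each tree of $U$ at a uniform node. For $i\in U$, let $a_R(i)$ be the node $R$ steps from $i$ towards that root. Define

$$
q_i=\mathbb P(i\in U),\qquad y_i=\zeta^R\,\mathbb E\big[\sigma_{a_R(i)}\big],
$$

where $\sigma_{a_R(i)}=0$ if $a_R(i)$ is undefined. These averages are over the forest and its roots only.

The matrix $L_\tau$ is self-adjoint for $\langle\mathbf z,\mathbf z'\rangle_\tau=\frac1n\mathbf z^TD_\tau\mathbf z'$. Let $\Gamma$ be its spectral projector on $[1/\zeta-\varepsilon,1/\zeta+\varepsilon]$, and put $\mathbf x=\Gamma\boldsymbol\sigma$. We write $a\approx b$ if $\limsup_n|a-b|$ tends to zero as $\varepsilon\to0$ and $R\to\infty$.

**Proposition 2.** *Assume (A1) and (A2), and let $\tau=\zeta^2-1$. Then $\frac1n\operatorname{rank}\Gamma\approx0$, and*

$$
\tfrac1n\|\mathbf x-\mathbf y\|^2\approx0,\qquad
\tfrac1n\|\mathbf x\|^2\approx\tfrac1n\mathbf x^T\boldsymbol\sigma\approx m. \tag{7}
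$$

*For every class $a$ and every local function $g_i$ of the unlabeled graph around $i$,*

$$
\frac1n\sum_{i:\,\ell_i=a}g_i\,(x_i-q_iv_a)\approx0,\qquad
\frac1n\sum_ig_i\big[(x_i-\sigma_i)^2-(1-q_i)\big]\approx0. \tag{8}
$$

Since $\|\boldsymbol\sigma\|^2/n\to1$, the two propositions give (1). The first relation in (7) is the unrooted counterpart of Result 1.

There is also an exact statement with no labels and no assumption on short cycles. Let $\rho$ be the spectral radius of the non-backtracking matrix $(\mathbf 1_{e\to f})_{e,f}$.

**Proposition 3.** *Let $G$ be a finite connected graph of minimum degree at least two that is not a cycle. If $\tau\ge\rho-1$, then $\beta\equiv0$. If $0<\tau<\rho-1$, then $\beta>0$ and $P_{ef}=\mathbf 1_{e\to f}\,\beta_f/S_e$ is a stochastic matrix. In this case, for $r=\pm\sqrt{1+\tau}$, the formula*

$$
x_u=\sum_{e\text{ leaving }u}\frac{\beta_e}{\tau+S_u}\,\varphi_e \tag{9}
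$$

*defines an isomorphism $\boldsymbol\varphi\mapsto\mathbf x$ from $\ker(P-I/r)$ onto $\ker(L_\tau-I/r)$.*

By Lemma 1, $P$ is the chain that follows a branch of the wired forest towards the boundary of the universal cover of $G$. So on such a graph, whenever the procedure of [1] finds $\zeta_p\in(1,\sqrt\rho)$, the number $1/\zeta_p$ is an eigenvalue of this chain. Passing to non-backtracking operators through the Green function of the cover is an idea of [21]. The point here is that the tuning makes that operator, up to conjugation and scaling, the forest chain.

*Proof of Proposition 1.* We carry along a uniformly bounded variable $Y_n=Y_n(o,F)$ that changes by $o(1)$, uniformly, when an edge is removed from $F$. It is chosen in Step 5.

All claims identify a limit, so we may pass to a subsequence along which $(G_n,o,\ell,Y_n,F)$ converges to $(T,o,\ell,Y,F)$. Nodes can be named by independent uniform tags, which we regard as part of $T$. We prove the first claim conditionally on $(T,\ell,Y)$. Write $\lim^*$ for $\lim_{K\to\infty}\limsup_n$.

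**Step 1: a ball meets at most one large tree.** The argument adapts that of Burton and Keane [16]; see [17] for the arboreal gas on $\mathbb Z^d$.

Fix $R\ge1$ and let $F^-$ be $F$ without the edges of $B_R$. Let $N_{R,K}$ count the trees of $F^-$ that meet $B_R$ and have at least $K\ge2$ nodes. These trees meet the ball only in $\partial_R$. We show that

$$
{\lim}^*\ \mathbb P(N_{R,K}\ge2)=0. \tag{10}
$$

Call a node a *fork* if three of its branches in $F$ have at least $K$ nodes each. There are at most $n/K$ forks. Indeed, in each tree, the edges with at least $K$ nodes on both sides form a subtree. Forks have degree at least three in it, so they are fewer than its leaves. The leaves carry disjoint sets of at least $K$ nodes.

Let $\mathcal B$ be the event that $B_R$ is a tree and $B_{2R}$ has at most $J$ nodes. On $\mathcal B\cap\{N_{R,K}\ge3\}$, choose three nodes of $\partial_R$ in distinct large trees of $F^-$. The tripod joining them in $B_R$ contains no other node of $\partial_R$. Adding it to $F^-$ thus gives a forest with a fork in $B_R$. Given $(o,F^-)$, this configuration has probability at least some $p_J>0$ depending only on $J$ and $\tau$.

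A fork lies within distance $R$ of at most $J$ roots for which $\mathcal B$ holds. Hence $\mathbb P(\mathcal B,\,N_{R,K}\ge3)\le J/(Kp_J)$. As $J$ is arbitrary, $\lim^*\mathbb P(N_{R,K}\ge3)=0$.

Next, suppose that the limit forest has two distinct bi-infinite paths. Choose an edge of each that is not on the other, and call them $e,e'$. For some $R$ and all $K$, both lie in $B_R$, and each of their endpoints is joined to $\partial_{R+K}$ in $F\setminus\{e,e'\}$. The existence of such a pair is a local event.

In a finite forest, the endpoints of two edges lie in at least three trees once those edges are removed. The local event therefore implies $N_{R,K}\ge3$. So the limit forest has at most one bi-infinite path.

If it has exactly one, let each node of $T$ send unit mass to the nearest node of that path. By unimodularity, every node receives finite mass. The path is then the only bi-infinite path of $T$, and so is determined by $T$. But given $T$, any $j$ specified edges all belong to $F$ with probability at most $\lambda^{-j}$. Hence there is almost surely no bi-infinite path. In particular, there is at most one ray from $o$.

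Finally, on $\mathcal B\cap\{N_{R,K}\ge2\}$, join two large trees by a path in $B_R$. This has conditional probability at least $p_J$, and produces an edge of $B_R$ with at least $K$ nodes on each side. That is a local event. As $K\to\infty$, it decreases to the event that an edge of $B_R$ lies on a bi-infinite path. This proves (10).

**Step 2: the boundary condition.** Suppose that $B_{R+K}$ is a tree and $N_{R,K}\le1$. A path of $F^-$ between two nodes of $\partial_R$ must leave $B_{R+K}$. So two such nodes are connected in $F^-$ exactly when both lie in trees with at least $K$ nodes. If $W$ is the set of these nodes, the law of $F\cap B_R$ given $F^-$ is $\mathbb W^{R,W}$. Moreover, $Y_n(o,F)-Y_n(o,F^-)\to0$ in probability.

Test this identity against bounded continuous local functions. Let $n\to\infty$ and then $K\to\infty$, using (10). We find that in the limit, given

$$
\mathcal F_R=\sigma(T,o,\ell,Y,F^-),
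$$

the configuration $F\cap B_R$ has law $\mathbb W^{R,W_R}$. Here $W_R$ consists of the nodes of $\partial_R$ in infinite trees of $F^-$.

**Step 3: a solution of (2).** The root is joined to $W_R$ exactly when it has a ray. By Lemma 1, for $e$ leaving $o$,

$$
\beta_e^{R,W_R}=\tau\,\frac{\mathbb P(\text{the ray starts with }e\mid\mathcal F_R)}{\mathbb P(\text{no ray}\mid\mathcal F_R)}.
$$

The denominator is at least $\tau/(\tau+d_o)$. The fields $\mathcal F_R$ decrease to a field $\mathcal F_\infty$, so the ratio converges almost surely by the reverse martingale theorem.

The left side is an iterate of (2). The starting value on an edge $f$ is the indicator that $F$ has a ray that starts at the head of $f$ and avoids $f$. This description ignores the root. The iterates therefore converge on every edge, to a solution $\tilde\beta\le\beta$ of (2).

Given $\mathcal F_\infty$, the forest and its ray now obey the formulas of Lemma 1 with $\tilde\beta$. It remains to show that $\tilde\beta=\beta$ on the edges pointing away from $o$.

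**Step 4: the solution is the largest one.** Let $\tilde S$ denote the sums associated with $\tilde\beta$. Send the mass $\mu_e=\lambda\tilde\beta_e\beta_{\bar e}/\Delta_e\le\lambda/\tau$ along each oriented edge. At every node $w$,

$$
\sum_{f\text{ leaving }w}\mu_f=\sum_{e\text{ entering }w}\mu_e\,\frac{\lambda+\tilde S_e}{\lambda+S_e}.
$$

Indeed, by (2) and (3), both sides equal $(\tau+S_w)^{-1}\sum\tilde\beta_f\beta_{f'}$, summed over ordered pairs of distinct edges leaving $w$.

The expected masses entering and leaving $o$ are equal and finite, and $\tilde S_e\le S_e$. Hence $\tilde S_e=S_e$ wherever $\mu_e>0$. Almost surely, therefore,

$$
\text{no edge has both}\quad 0<\tilde\beta_e<\beta_e\quad\text{and}\quad\beta_{\bar e}>0. \tag{11}
$$

Consider the three properties $\tilde\beta_e>0$, $\tilde\beta_e<\beta_e$ and $\beta_e>0$. Each holds at an edge if and only if it holds at some child. So if one of them holds somewhere, it holds on all edges pointing towards some end of $T$.

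For the third property there are then infinitely many such ends. Indeed, every edge with $\beta_e>0$ has a descendant with two positive children, since otherwise $\beta$ would be at most $\lambda^{-j}$ for all $j$ on its positive children.

Suppose that $\tilde\beta$ is neither zero nor $\beta$. Choose an end for each of the first two properties, and an end for the third that differs from both. An edge far out towards the third end, and pointing away from it, contradicts (11). Thus $\tilde\beta\equiv\beta$ or $\tilde\beta\equiv0$.

To handle the second case, consider the $\mathcal F_\infty$-measurable event $\tilde S_o=0$. On it, $\tilde\beta$ vanishes on all edges pointing away from $o$. By Step 3, the conditional law of $F$ is then independent percolation with parameter $1/\lambda$, and it has no ray from $o$.

This percolation dominates $\mathbb W^{R,\partial_R}$, whose edges have conditional probability at most $1/\lambda$. Letting $R\to\infty$ in Lemma 1 gives $S_o=0$. So $\beta$ also vanishes on all edges pointing away from $o$. The first claim follows.

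**Step 5: concentration.** Let $\psi$ be a local function of the rooted labeled graph and the forest. Let $\bar\psi(T,o,\ell)$ be its mean under $\mathbb W_T$. We have shown that $\mathbb E[\psi\mid T,o,\ell,Y]=\bar\psi$.

First take $\psi=\mathbf 1_{o\in U_K}$ and $Y_n=|U_K|/n$. Removing an edge changes $Y_n$ by at most $2K/n$. We have $\mathbb EY_n^2=\mathbb E[Y_n\psi]$, and $Y_n$ is independent of $o$. In the limit, $\mathbb EY^2=\mathbb E[Y\bar\psi]=(\mathbb EY)^2$. So $Y$ is constant, which proves the second claim.

For later use, take any $\psi$ and $Y_n=\mathbb E[\psi\mid o]$. Again $\mathbb EY^2=\mathbb E[Y\bar\psi]$. Also $\mathbb E[hY]=\mathbb E[h\bar\psi]$ for local functions $h$ of $(T,o,\ell)$, and hence for $h=\bar\psi$. Thus $\mathbb E(Y-\bar\psi)^2=0$, that is,

$$
\big(G_n,o,\ell,\mathbb E[\psi\mid o]\big)\longrightarrow(T,o,\ell,\bar\psi)\quad\text{in law}. \tag{12}
$$

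**Step 6: a single giant tree.** The largest tree has at most $\max(K,|U_K|)$ nodes. This gives the upper bound in the third claim, so assume $m>0$.

Color each node by the set of trees of $F$ with at least $K$ nodes that come within distance $R$ of it. If $o$ has a neighbor of another color, one of two events occurs.

- The ball $B_{R+1}$ meets two such trees. If it has at most $J$ nodes, then $N_{R+1,K/J}\ge2$. By (10), this event has $\lim^*$ probability zero.
- The distance from $o$ to $U_K$ is $R$ or $R+1$. The $\lim^*$ of its probability is the probability that the nearest infinite tree is at such a distance. This tends to zero as $R\to\infty$.

Fix $0<\eta<m/3$, and take $R$, then $K$, then $n$ large. By uniform integrability of the degrees, with probability close to one at most $\delta n$ edges join different colors. Then (A3) gives a connected set $V$ of one color with $|V|\ge(\kappa-\eta)n$. Since the first event is rare, with probability close to one this color contains at most one tree.

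Both $V$ and $U_K$ lie in components of $G_n$ with at least $K$ nodes. These components cover at most $(\kappa+\eta)n$ nodes, so $|U_K\cap V|\ge|U_K|-2\eta n$. Each node of $U_K$ has its own tree in its color. Hence one tree contains $U_K\cap V$, and the third claim follows.

**Step 7: the DC-SBM.** Take expectations in $\lambda\beta_e=S_e(1-\beta_e)$, for an edge pointing away from the root. Unless $\beta_e=0$ almost surely, this gives $\lambda\,\mathbb E\beta_e<c\Phi\,\mathbb E\beta_e$. So $m>0$ forces $\lambda<c\Phi$.

Conversely, consider the walk that gives weight $\lambda$ to the parent and weight $1$ to each child. The iterates of (2) are its probabilities of reaching successive depths from the head of $e$ before visiting the tail. Thus $\beta_e$ is its escape probability. By [20], this walk is almost surely transient on an infinite Galton–Watson tree with mean offspring greater than $\lambda$. So $\lambda<c\Phi$ gives $m>0$. ∎

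*Proof of Proposition 2.* Put $Q=\zeta L_\tau$. We compare both $\mathbf x$ and $\mathbf y$ with $Q^t\boldsymbol\sigma$, first on the tree and then on $G_n$.

**Step 1: power iteration on the tree.** Condition on $T$, and let $\Sigma_{ij}=\zeta^{-\operatorname{dist}(i,j)}$. By (A2), $\mathbb E[\sigma_j\mid\ell_i]=\Sigma_{ij}\sigma_i$, and so $\mathbb E[\sigma_i\sigma_j]=\Sigma_{ij}$. Moreover,

$$
H_\zeta\Sigma=\tau I. \tag{13}
$$

Indeed, a diagonal entry is $d_i+\tau-d_i$. An off-diagonal entry is $\Sigma_{ij}[d_i+\tau-\zeta^2-(d_i-1)]=0$.

Hence $Q\Sigma=\Sigma-\tau D_\tau^{-1}$ is symmetric, so $Q\Sigma=\Sigma Q^T$, and

$$
Q^t\Sigma=\Sigma-\tau\sum_{j<t}Q^jD_\tau^{-1}. \tag{14}
$$

All these products involve finite sums only. With $b_t=(Q^t\Sigma)_{oo}$ and $X_t=(Q^t\boldsymbol\sigma)_o$, we get

$$
\mathbb E[X_sX_t\mid T]=b_{s+t},\qquad \mathbb E[X_t\mid T,\ell_o]=b_t\sigma_o. \tag{15}
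$$

We claim that

$$
\sum_{j\ge0}(Q^jD_\tau^{-1})_{oo}=\frac1{\tau+S_o}. \tag{16}
$$

The left side sums over closed walks, with a factor $\zeta$ per step and $1/(d_w+\tau)$ per visit to $w$. Closed walks have even length, so all terms are nonnegative.

Restrict the walks to $B_{R-1}$. For $e=(u,w)$ pointing away from $o$, let $\gamma_e$ be the sum over closed walks from $w$ that avoid $u$. It is zero if $w\in\partial_R$. Otherwise, splitting walks into excursions gives

$$
1/\gamma_e=d_w+\tau-\lambda\sum_{e\to f}\gamma_f=\lambda+\sum_{e\to f}(1-\lambda\gamma_f).
$$

By induction from the boundary, the right side is positive, so the geometric series converges, and $1-\lambda\gamma_e=\beta_e^{R,\partial_R}$. The same decomposition at $o$, followed by $R\to\infty$, proves (16).

By (14) and (16), $b_t$ decreases from $1$ to $m_o$.

**Step 2: the forest average on the tree.** Let $h(w)$ be the probability (4) that the ray from $o$ passes through $w$, and put

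$$
Z_R=\zeta^R\sum_{w\in\partial_R}h(w)\sigma_w.
$$

Up to normalization, this is a flow estimator as introduced in [15], whose variance computation we follow. The values of $h$ sum to $m_o$ on each level. For $t\le R$ and $w\in\partial_R$, (14) gives $(Q^t\Sigma)_{ow}=\zeta^{-R}$. Hence $\mathbb E[X_tZ_R\mid T]=m_o$.

If the last common ancestor of $w,w'\in\partial_R$ has depth $s$, then $\zeta^{2R}\Sigma_{ww'}=\lambda^s=1+\tau\sum_{j=1}^s\lambda^{j-1}$. Therefore

$$
\mathbb E[Z_R^2\mid T]=m_o^2+\tau\sum_{j=1}^R\lambda^{j-1}\sum_{w\in\partial_j}h(w)^2.
$$

Let $e(w)$ be the edge from the parent of $w$ to $w$. Put $I_j=\lambda^{j-1}\sum_{w\in\partial_j}h(w)^2/\beta_{e(w)}$, omitting nodes with $h(w)=0$. The ray moves from $e$ to $f$ with probability $\beta_f/S_e$, and $\lambda/S_e=1/\beta_e-1$. Hence

$$
I_j-I_{j+1}=\lambda^{j-1}\sum_{w\in\partial_j}h(w)^2,\qquad I_1=\frac{S_o}{(\tau+S_o)^2}.
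$$

So $\mathbb E[Z_R^2\mid T]\le m_o^2+\tau I_1=m_o$. With (15), this gives

$$
\mathbb E[(Z_R-X_t)^2\mid T]\le b_{2t}-m_o\qquad(R\ge t\geq 1). \tag{17}
$$

**Step 3: the forest average on $G_n$.** We claim that, for fixed $R$,

$$
(G_n,o,\ell,q_o,y_o)\longrightarrow(T,o,\ell,m_o,Z_R)\quad\text{in law}. \tag{18}
$$

For $q_o$, apply (12) to $\mathbf 1_{o\in U_K}$ and use (6).

For $y_o$, take $K>2J$. If $o\in U_K$, look for a path of $F$ of length $R$ from $o$ whose last edge has at most $J$ nodes on the side of $o$. There is at most one, since the far side of one such path would lie in the near side of another. Let $\psi$ be the value of $\boldsymbol\sigma$ at its endpoint. Set $\psi=0$ if $o\notin U_K$ or there is no such path. This is a local function.

When the path exists and $o\in U$, its endpoint is $a_R(o)$ except with probability at most $J/K$. In the limit forest the ray is unique, so its $R$-th edge has finitely many nodes on the side of $o$.

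Now let $n$, then $K$, then $J$ tend to infinity. By (6), $\psi$ approximates $\sigma_{a_R(o)}$ in $L^1$. Also $\zeta^R\bar\psi$ approximates $Z_R$ in $L^1$. Thus (12) gives (18).

For fixed $R$ and $t$, all the variables involved are bounded. So (17) and (18) give

$$
\limsup_n\tfrac1n\|\mathbf y-Q^t\boldsymbol\sigma\|^2\le\mathbb E[b_{2t}-m_o]\qquad(R\ge t). \tag{19}
$$

**Step 4: the spectral window.** Let $\nu_n$ be the spectral measure of $\boldsymbol\sigma$ for $L_\tau$, in the product $\langle\cdot,\cdot\rangle_\tau$. It is supported in $[-1,1]$. By (15) and uniform integrability,

$$
\int(\zeta s)^t\,d\nu_n(s)\longrightarrow\mathbb E[(d_o+\tau)b_t].
$$

So $\nu_n$ converges weakly to a measure $\nu$ with these moments. They are bounded in $t$, so $\nu$ is supported in $\{|\zeta s|\le1\}$. The even and odd moments have the same limit, so $\nu$ has no atom at $-1/\zeta$. Weak convergence now gives

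$$
\limsup_{\varepsilon\to0}\limsup_n\|\mathbf x-Q^t\boldsymbol\sigma\|_\tau^2\le\int_{|\zeta s|<1}(\zeta s)^{2t}\,d\nu(s). \tag{20}
$$

The right sides of (19) and (20) tend to zero as $t\to\infty$, and $\frac\tau n\|\mathbf z\|^2\le\|\mathbf z\|_\tau^2$. This proves the first relation in (7). It also lets us replace $\mathbf x$ by $Q^t\boldsymbol\sigma$ in the rest of (7) and in (8). These then follow from (15), (18) and $b_t\to m_o$.

Finally, for $|\zeta|\varepsilon<1$,

$$
(1-|\zeta|\varepsilon)^{2t}\,\tfrac1n\operatorname{rank}\Gamma\le\tfrac1n\operatorname{tr}Q^{2t}\longrightarrow\mathbb E(Q^{2t})_{oo}.
$$

By (16), the sum of these limits over $t$ is at most $\mathbb E(d_o+\tau)/\tau$. They therefore tend to zero, and $\frac1n\operatorname{rank}\Gamma\approx0$. ∎

*Proof of Proposition 3.* The non-backtracking matrix of such a graph is irreducible. If $\lambda<\rho$, a small multiple of its positive right Perron vector is a subsolution of (2), so $\beta>0$. If $\beta\not\equiv0$, then $\lambda\beta_e\le S_e$ with strict inequality somewhere. Pairing with the positive left Perron vector gives $\lambda<\rho$.

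Assume $\lambda<\rho$. Put $z_e=\beta_e\varphi_e$ and define $\mathbf x$ by (9). The equation $rP\boldsymbol\varphi=\boldsymbol\varphi$ reads $rz_e=(1-\beta_e)\sum_{e\to f}z_f$. By (3) and (9), for $e=(u,w)$ this is

$$
rz_e+(1-\beta_e)z_{\bar e}=\Delta_ex_w.
$$

The two equations for $e$ and $\bar e$ have determinant $\Delta_e>0$. Their unique solution is

$$
z_e=rx_w-(1-\beta_e)x_u. \tag{21}
$$

So $rP\boldsymbol\varphi=\boldsymbol\varphi$ and (9) together are equivalent to (21) and (9). Substituting (21) in (9) gives $(d_u+\tau)x_u=r(A\mathbf x)_u$. Thus (9) and (21) are inverse maps between the two kernels. ∎

### 3.3. Comments on the result and algorithm

1. *The two ends of the range of $\tau$.* In the interval $[\zeta^2-1,\,c\Phi-1]$ of [1], the left end is the forest weight that matches the labels. The right end is the critical weight of the forest. The Kesten–Stigum condition $\zeta^2<c\Phi$ says exactly that the matching forest has a giant tree.

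2. *Regular graphs.* On the $d$-regular tree with $\tau<d-2$, we have $\beta=1-\lambda/(d-1)$ and
$$
m=\frac{d(d-2-\tau)}{d(d-2)-\tau}.
$$
This agrees with the percolation probability in [11, Corollary 3.2]. Proposition 2 shows that it is also a spectral overlap.

3. *Dependence on the degree.* It is argued in [1] that the mean entries of the tuned eigenvector depend only on the class. For $\mathbf x$, (8) gives the exact correction, which is the probability of belonging to the giant tree. In the DC-SBM, the mean over nodes of class $a$ and degree $d$ tends to
$$
v_a\,\mathbb E\,\frac{\beta_1+\dots+\beta_d}{\tau+\beta_1+\dots+\beta_d},
$$
where the $\beta_j$ are independent copies of $\beta_e$ for an edge leaving the root. When $m>0$, the factor increases strictly with $d$, from $0$ towards $1$.

4. *Window and eigenvector.* If the window contains a single eigenvalue, counted with multiplicity, then $\mathbf x$ is a multiple of its eigenvector. We do not prove such a reduction, and in the DC-SBM no window of fixed width gives it. Indeed, by (13), the root column of $\Sigma$ on a deep complete $b$-ary tree with $b\ge\zeta^2$ is, once normalized, an approximate null vector of $H_\zeta$. Each such tree occurs many times as a component.

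5. *Percolation.* For two symmetric classes on a tree, consider any estimate of the root label from the labels on $\partial_R$. Its squared correlation with that label is at most the probability that percolation with parameter $\zeta^{-2}$ reaches $\partial_R$ [22]. The tuned Laplacian attains the corresponding probability for the same percolation, conditioned to have no cycle in $G_n$.

6. *Computing $\mathbf x$.* An arbitrarily small fraction of the labels suffices. Reveal each label independently with fixed probability $\delta>0$. Put $\tilde\sigma_i=\sigma_i/\delta$ at revealed nodes and $\tilde\sigma_i=0$ elsewhere. Then
$$
\mathbb E\|\Gamma\tilde{\boldsymbol\sigma}-\mathbf x\|_\tau^2\le\frac{\max_av_a^2}{\delta n}\sum_i(d_i+\tau)\Gamma_{ii}\approx0,
$$
because $0\le\Gamma_{ii}\le1$, $\frac1n\sum_i\Gamma_{ii}\approx0$, and the degrees are uniformly integrable.

The forest can be sampled approximately in polynomial time [23]. Under (A1)–(A3), equation (8) and the last comment thus give class scores together with their mean squared errors.

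> **Algorithm 1. Class scores with node-wise error estimates**
>
> **Input:** the graph, $\zeta$, $\mathbf v$, a small $\varepsilon$, and the labels of a random fraction $\delta$ of the nodes.
>
> 1. Set $\tau\leftarrow\zeta^2-1$.
> 2. Set $\hat{\mathbf x}\leftarrow\Gamma\tilde{\boldsymbol\sigma}$.
> 3. Sample independent unrooted spanning forests with weight $\tau$ per tree.
> 4. Let $\hat q_i$ be the fraction of samples in which $i$ lies in the largest tree.
>
> **Return:** the scores $\hat x_i$ and the predicted squared errors $1-\hat q_i$.

## 4. Conclusion

The regularized Laplacian $D_\tau-A$ describes rooted spanning forests. We have shown that, on locally tree-like graphs with locally Markov labels, the tuning of [1] leads to unrooted ones. The large trees give the spectral component of the labels near $1/\zeta$, its accuracy and its dependence on the degree. In the DC-SBM, the giant tree appears exactly at the Kesten–Stigum threshold.

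The forest is defined on every graph, while identity (13) needs a tree. We leave open whether its giant tree measures the accuracy of a spectral method on graphs with many short cycles, such as nearest-neighbor graphs.
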